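# Exact convergence rates of ratio consensus algorithms from tensor powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerencsér [1] attached to an i.i.d. ratio consensus algorithm computable numbers $\eta_2,\eta_4,\dots$, obtained from expected tensor powers of the update matrix. He proved that $\eta_2/2$ bounds the almost sure convergence rate and that no $\eta_{2k}/(2k)$ gives a better bound. We show that the same numbers yield exact rates. First, for every such algorithm, the exact rate of the $2k$-th moment of the error is the larger of $\eta_{2k}$ and a connectivity exponent. This gives a closed formula for the mean square rate of push-sum. Second, for asynchronous gossip on any undirected graph, and on any strongly connected directed graph with generic transmission probabilities, the sequence $(\eta_{2k})$ determines the exact almost sure rate. In the generic case this rate is a limit of linear combinations of the $\eta_{2k}$, with coefficients that do not depend on the network. This justifies the replica method for a natural class of products of non-commuting random matrices.

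## I. Introduction

*Ratio consensus* lets the nodes of a network compute the average of their inputs using one-way messages. It was introduced as *push-sum* by Kempe et al. [2] and generalized as *weighted gossip* by Bénézit et al. [3]. Each node passes on equal fractions of a value and of a weight, and uses the quotient of the two as its estimate. The paper [3] closes by asking for an analytic computation of the speed of convergence.

For linear gossip algorithms the mean square version of this question has a classical answer. The covariance of the error follows a linear recursion, so the rate is given by an eigenvalue [4], [5]. The rate of convergence in probability is governed by a minimum cut [6].

For ratio consensus the error is divided by random weights, whose negative moments can grow exponentially. Iutzeler et al. [7] found the mean square rate $\eta_2$ of the numerator and controlled the weights at selected times. To our knowledge, the mean square rate of the error itself has not been determined.

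The exact almost sure (a.s.) rate was identified by Gerencsér and Gerencsér [8] as a Lyapunov exponent $\lambda_2$, see also [9]. Such exponents are not computable in general [10]. Gerencsér [1] therefore introduced the numbers $\eta_{2k}$ and proved
$$\lambda_2\le \eta_2/2\le\eta_4/4\le\cdots .$$
Later work made the first of these bounds cheaper to evaluate and extended it to Markovian communication [11], [12]. It has remained unclear what the higher terms say about the algorithm.

In statistical physics, the *replica method* proposes to continue moment exponents analytically from the integers and to differentiate at zero [13], [14]. Its known difficulty is that the continuation need not be unique, see [15]. For matrix products, analyticity near the real axis is available [16], but it cannot exclude an added multiple of $\sin \pi s$. Under the general assumptions of [1] the method does fail, as we show in Section VIII.

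This paper has two results. We determine all moment rates of the error of ratio consensus. We then prove that for asynchronous gossip the numbers $\eta_{2k}$ jointly determine $\lambda_2$. The main new step is to control the moment exponent on a complex domain that is almost a half-plane. This is possible because high moments are dominated by long periods in which two groups of nodes do not mix.

## II. Technical setup and main results

There are $p$ nodes, with initial values $x_0\in\mathbb R^p$ of average $\bar x$ and initial weights $w_0=\mathbf 1$. The updates are
$$x_n=A_nx_{n-1},\qquad w_n=A_nw_{n-1}.$$
Throughout, $(A_n)$ is an i.i.d. sequence of non-negative column-stochastic matrices without zero rows. Put $M_n=A_n\cdots A_1$ and $J=\mathbf 1\mathbf 1^\top/p$. With $\rho$ denoting the spectral radius, the quantities of [1] are
$$\eta_{2k}=\log\rho\big(\mathbb E(A_1^{\otimes 2k})(I-J)^{\otimes 2k}\big).$$

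We use the $\ell^1$ norm for vectors. The largest error $|x_n^i/w_n^i-\bar x|$, over all nodes and all inputs with $\|x_0\|\le1$, is
$$\Delta_n=\max_{i,j}\big|M_n^{ij}/w_n^i-1/p\big|.$$
Each new estimate is a convex combination of old ones, so $\Delta_n$ is non-increasing and at most $1$.

A column-stochastic matrix $M$ preserves $H=\{x:\mathbf 1^\top x=0\}$. Its norm on $H$ is the Dobrushin coefficient
$$\tau(M)=\tfrac12\max_{i,j}\|M(e_i-e_j)\|=1-\min_{i,j}\sum_k\min(M^{ki},M^{kj}).\tag{1}$$
We have $|M_n^{ki}-M_n^{kj}|\le 2w_n^k\Delta_n$ and $|M_n^{ij}-w_n^i/p|\le\tau(M_n)$. Since $\mathbf 1^\top w_n=p$, this gives
$$\tau(M_n)/p\le\Delta_n\le\tau(M_n)/\min_i w_n^i .\tag{2}$$

For $s>0$ define
$$\Lambda(s)=\lim_{n}\frac1n\log\mathbb E\,\tau(M_n)^s,\qquad \beta=\lim_n \mathbb P(M_n\text{ has a zero entry})^{1/n}.$$
Both limits exist by submultiplicativity, and rates may take the value $-\infty$. The second Lyapunov exponent $\lambda_2$ is the a.s. limit of $\frac1n\log\tau(M_n)$. Under the assumptions of [1], $1/\min_i w_n^i$ is a.s. sub-exponential [1], [8]. By (2), $\lambda_2$ is then the exact a.s. rate of $\Delta_n$.

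**Theorem 1.** *For every $s>0$,*
$$\lim_{n\to\infty}\frac1n\log\mathbb E\,\Delta_n^s=\max\{\Lambda(s),\log\beta\},$$
*and $\Lambda(2k)=\eta_{2k}$ for every positive integer $k$. In particular, the exact mean square rate is $\max\{\eta_2,\log\beta\}$. If the diagonal of $A_1$ is a.s. positive, then*
$$\beta=\max_S\ \mathbb P\big(A_1^{ji}=0\text{ for all }i\in S,\ j\notin S\big),\tag{3}$$
*where $S$ runs over the non-empty proper sets of nodes.*

For the second result, a *gossip protocol* consists of a strongly connected directed graph on $p\ge3$ nodes, edge probabilities $r_{ij}>0$ summing to $1$, and fractions $q_{ij}\in(0,1)$. At each step the edge $(i,j)$ is chosen with probability $r_{ij}$, and the update is
$$A_{(i,j)}=I+q_{ij}(e_j-e_i)e_i^\top .$$
Such protocols satisfy the assumptions of [1]. For them, (3) says that $1-\beta$ is the minimum cut with capacities $r_{ij}$.

Assumption 5 below asks for one of two conditions. Condition (B) is that the graph is undirected, while messages still travel one way. Condition (U) holds on any strongly connected graph for all $(r_{ij})$ outside finitely many hyperplanes.

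**Theorem 2.** *(a) Consider two gossip protocols satisfying Assumption 5, possibly of different sizes. Suppose that their numbers $\eta_{2k}$ agree for all $k$ in a set $\mathcal K$ with $\sum_{k\in\mathcal K}1/k=\infty$. Then they have the same function $\Lambda$ and the same exact a.s. rate $\lambda_2$.*

*(b) There are real numbers $c_{N,k}$, with finitely many non-zero ones for each $N$, such that every gossip protocol satisfying (U) has*
$$\lambda_2=\lim_{N\to\infty}\sum_{k\ge1}c_{N,k}\,\eta_{2k}.$$

For undirected networks of bounded size, finitely many tensor powers suffice, see Corollary 13.

## III. Exact moment rates

We do not estimate negative moments of the weights. We use the monotonicity of the error to return to the last time when the weights were known to be large.

*Proof of Theorem 1.* If $M_n$ has a zero entry, then $\Delta_n\ge1/p$. Together with (2), this proves the lower bound.

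For the upper bound, fix an integer $L\ge1$ and $\delta>0$. Cut the first $n$ steps into $m=\lfloor n/L\rfloor$ blocks of length $L$ and a remainder. Call a block *good* if all entries of its product are at least $\delta$, and let $b$ be the probability that a block is not good. If block $j$ is good, then $\min_i w^i_{jL}\ge\delta$, so
$$\Delta_n\le\Delta_{jL}\le\tau(M_{(j-1)L})/\delta .$$
Splitting according to the last good block and using independence, we get
$$\mathbb E\,\Delta_n^s\le b^m+\delta^{-s}\sum_{j=1}^m b^{m-j}\,\mathbb E\,\tau(M_{(j-1)L})^s .$$
The right hand side has exponential rate at most $\max\{\Lambda(s),\frac1L\log b\}$. As $\delta\to0$, $b$ tends to the probability that $M_L$ has a zero entry. Letting $L\to\infty$ afterwards gives the upper bound.

Next put $N_n=M_n(I-J)$, whose norm is comparable to $\tau(M_n)$. As in [1], the identity $(I-J)A_n(I-J)=A_n(I-J)$ gives
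$$\mathbb E\,N_n^{\otimes2k}=\big(\mathbb E(A_1^{\otimes 2k})(I-J)^{\otimes 2k}\big)^n .$$
The entries of this matrix include all $\mathbb E(N_n^{ij})^{2k}$, and their absolute values are at most $\mathbb E\max_{i,j}|N_n^{ij}|^{2k}$. Hence $\Lambda(2k)=\eta_{2k}$.

Finally, assume positive diagonals and let $\beta'$ be the right hand side of (3). Repeating the maximizing event shows that $\beta\ge\beta'$. Conversely, the support of a column of $M_n$ can only grow, so it changes fewer than $p$ times. While it is a proper set, a step leaves it unchanged with probability at most $\beta'$. A zero entry therefore has probability $O(n^p\beta'^{\,n-p})$, and $\beta\le\beta'$. ∎

If $M_n^{ij}=0$, no chain of messages has carried information from $j$ to $i$. The term $\log\beta$ therefore limits every averaging algorithm that uses the same transmissions. Theorem 1 says that division by the weights causes no further loss in the rate.

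## IV. Stalling communication patterns

We now fix a gossip protocol. Edges will be called *letters*, and a finite sequence of them a *word*. We use the same symbol for a word and for the product of its updates.

A word $V$ is *scrambling* if $\tau(V)<1$. By (1), it is non-scrambling exactly when two of its columns have disjoint supports. Any consecutive part of a non-scrambling word is non-scrambling. For a set $S$ of nodes, $V(S)\supseteq S$ denotes the union of the supports of the columns of $V$ indexed by $S$.

**Definition 3.** A set $\mathcal C$ of edges is *stalling* if there are two disjoint non-empty sets of nodes such that no edge of $\mathcal C$ leaves either of them. Let $\kappa$ be the largest total probability of a stalling set. Stalling sets of probability $\kappa$ are *critical*.

The number $\kappa$ is a directed analogue of the quantity in [6]. It is positive because $p\ge3$. A *closed class* of $\mathcal C$ is a strongly connected component, in the graph with edge set $\mathcal C$, which no edge of $\mathcal C$ leaves.

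**Lemma 4.** *A critical set $\mathcal C$ has exactly two closed classes $S,T$. Let $S^+$ be the set of nodes from which $T$ cannot be reached along $\mathcal C$, and define $T^+$ symmetrically. Every edge outside $\mathcal C$ leads from $S$ to the complement of $S^+$, or from $T$ to the complement of $T^+$. If the reverse of each edge is an edge, then $S^+=S$ and $T^+=T$.*

*Proof.* If there were three closed classes, adding an edge that leaves one of them would give a larger stalling set. Maximality also shows that $\mathcal C$ contains every edge leaving neither $S$ nor $T$.

The sets $S^+\supseteq S$ and $T^+\supseteq T$ are disjoint, since each node reaches a closed class. No edge of $\mathcal C$ leaves them. Thus $\mathcal C$ also contains every edge leaving neither $S^+$ nor $T^+$. The two facts together give the second claim.

If $S^+\ne S$, some edge leads from $S^+\setminus S$ into $S$. Its reverse would contradict the second claim. The same applies to $T$. ∎

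**Assumption 5.** The gossip protocol satisfies at least one of the following conditions.

- (B) The reverse of each edge is an edge.
- (U) There is only one critical set.

Condition (U) holds whenever different sets of edges have different total probabilities.

For each critical set $\mathcal C$, fix a word that runs $p$ times through all edges of $\mathcal C$, and call it the *marker* of $\mathcal C$. Column $i$ of the marker is supported on exactly the nodes reachable from $i$ along $\mathcal C$. Assumption 5 is used through the following local-to-global property.

**Lemma 6.** *Let Assumption 5 hold. Consider a word consisting of markers $W_1,\dots,W_t$, separated by arbitrary words $V_1,\dots,V_{t-1}$. If every product $W_{i+1}V_iW_i$ is non-scrambling, then so is the whole word. Under (U), all its letters then belong to the critical set.*

*Proof.* Let $S_i,T_i$ be the closed classes belonging to $W_i$. The support of each column of $W_i$ contains $S_i$ or $T_i$. Since $W_{i+1}V_iW_i$ has two columns with disjoint supports, the sets $W_{i+1}(V_i(S_i))$ and $W_{i+1}(V_i(T_i))$ are disjoint. Each of them contains $S_{i+1}$ or $T_{i+1}$. Naming the classes suitably, we obtain
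$$V_i(S_i)\subseteq S_{i+1}^+,\qquad V_i(T_i)\subseteq T_{i+1}^+ .$$

Under (B), Lemma 4 removes the superscripts. The whole word then takes $S_1$ into $S_t$ and $T_1$ into $T_t$, so it is non-scrambling.

Under (U) all markers have the same classes $S,T$. Since $S\subseteq V_i(S)$, we get $V_i(S)\subseteq S^+$ and $V_i(T)\subseteq T^+$. By Lemma 4, no letter of $V_i$ lies outside the critical set. A word over a stalling set is non-scrambling. ∎

Long random words over a critical set act on $H$ almost as maps of rank one. The letter $C$ will denote constants depending only on the protocol, unless stated otherwise.

**Lemma 7.** *There is $\vartheta<1$ with the following property. Let $X',X''$ be independent words, each of length at least $k$, with i.i.d. letters conditioned to lie in a critical set $\mathcal C$. There are a linear functional $y=y(X')$ on $H$ and a vector $u=u(X'')\in H$, both of norm at most $1$, such that*
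$$\mathbb E\sup_{V}\ \sup_{x\in H,\ \|x\|\le1}\|X''VX'x-y(x)u\|\le C\vartheta^k .$$
*Here $V$ runs over all words over $\mathcal C$, including the empty one.*

As a word is read, the set of positive entries of its product can only grow. Singling out the letters $B_1,\dots,B_l$ at which it grows, we write each non-scrambling word uniquely as
$$X_lB_l\cdots X_1B_1X_0,\qquad l<p^2.\tag{4}$$
Given $B_1,\dots,B_l$, the *run* $X_j$ is an arbitrary word over the set $\mathcal C_j$ of letters that leave the current zero pattern unchanged. Each $\mathcal C_j$ is stalling, because it preserves two disjoint column supports.

This decomposition controls high moments. Below, $\wedge^2M$ is the second exterior power of the restriction of $M$ to $H$, with the Euclidean operator norm.

**Lemma 8.** *(i) For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently large $\sigma$ and all $n$,*
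$$\kappa^n\le\mathbb E\,\tau(M_n)^\sigma\le C_\varepsilon(\kappa+\varepsilon)^n.$$

*(ii) There is $\theta<\kappa$ such that, for all sufficiently large $\sigma$ and all $n$,*
$$\mathbb E\big[\tau(M_n)^\sigma\|\wedge^2M_n\|\big]\le C\theta^n,\qquad \mathbb E\big[\tau(M_n)^\sigma;\ M_n\text{ contains no marker}\big]\le C\theta^n .$$

Lemmas 7 and 8 are proved in the Appendix.

## V. Analyticity along the real axis

We quote the known results that we need. The statements for $s>0$ are due to Guivarc'h and Le Page [16, Theorem A]. Those at $s=0$ are due to Le Page, see [17, Chapter V].

**Proposition 9.** *Consider i.i.d. products of finitely many invertible real matrices, each having positive probability. Assume that no finite union of proper non-zero subspaces is invariant, and that some product has a simple eigenvalue of strictly largest modulus. Then the moment exponent $\Lambda$ extends real-analytically to an open interval containing $[0,\infty)$, and $\Lambda'(0)$ is the top Lyapunov exponent.*

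*For $s>0$, let the operator $f\mapsto\mathbb Ef(A_1\,\cdot)$ act on even functions that are homogeneous of degree $s$ and Hölder continuous on the unit sphere, with a sufficiently small exponent. Then $e^{\Lambda(s)}$ is an algebraically simple eigenvalue, and the rest of the spectrum lies in a smaller disc.*

These hypotheses hold on $H$ for every gossip protocol. The updates are invertible. If a finite union of subspaces is invariant, then a member of largest dimension is preserved by some positive power of each update. Since
$$A_{(i,j)}^k=I+\big(1-(1-q_{ij})^k\big)(e_j-e_i)e_i^\top,$$
this subspace is preserved by each $(e_j-e_i)e_i^\top$. If it contains a vector with non-zero coordinate $i$, it contains $e_j-e_i$ for every edge $(i,j)$. By strong connectivity it is all of $H$.

A marker has two closed classes and a positive diagonal. On $H$ it therefore has the simple eigenvalue $1$, and its other eigenvalues have smaller modulus. Thus Proposition 9 applies, and $\Lambda'(0)=\lambda_2$.

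## VI. Continuation to complex exponents

For $a\ge2$ let
$$D_a=\{s\in\mathbb C:\ \operatorname{Re}s>a+|\operatorname{Im}s|^{1/2}\}.$$
This domain is connected. We write $\sigma=\operatorname{Re}s$, and note that $\sigma\ge|s|^{1/2}$ on $D_a$.

**Proposition 10.** *Let Assumption 5 hold and let $a$ be sufficiently large. There is a monic polynomial $\chi_s(z)$, whose coefficients are bounded holomorphic functions of $s\in D_a$, such that $\chi_s(e^{\Lambda(s)})=0$ for all real $s>a$. Under (U), $\Lambda$ itself extends to a bounded holomorphic function on $D_a$.*

The proof is a spectral perturbation argument at $s=\infty$. It combines a weak and a strong norm, in the spirit of Keller and Liverani [18].

Let $\mathcal B$ be the space of complex Lipschitz functions on the projective space of $H$, with the Euclidean angle as metric. We use the mutually equivalent norms
$$\|f\|_s=\|f\|_\infty+\operatorname{Lip}(f)/|s| .$$
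Given $s$, extend $f\in\mathcal B$ to $H$ by $f(x)=\|x\|^sf([x])$ and $f(0)=0$. The extension satisfies $|f(x)|\le\|x\|^\sigma\|f\|_\infty$. Its Lipschitz constant on the unit ball is at most $C|s|\|f\|_s$. For $\|x\|=1$ define
$$L_sf(x)=\kappa^{-1}\mathbb Ef(A_1x),\qquad Q_kf(x)=\kappa^{-k}\,\mathbb E\big[f(M_kx);\ \tau(M_k)=1\big].$$
The operator $L_s$ on $\mathcal B$ depends holomorphically on $s$, and $L_s^nf(x)=\kappa^{-n}\mathbb Ef(M_nx)$.

At a unit vector $x$, the projective map of a word $M$ has derivative of norm at most $C\|\wedge^2M\|/\|Mx\|^2$. The function $\|Mx\|^sf([Mx])$ therefore has Lipschitz constant at most
$$C\tau(M)^{\sigma-2}\|\wedge^2M\|\operatorname{Lip}(f)+C|s|\,\tau(M)^\sigma\|f\|_\infty .$$
For large $\sigma$, Lemma 8(ii) now gives
$$\|L_s^nf\|_s\le C(\theta/\kappa)^n\|f\|_s+C\kappa^{-n}\,\mathbb E\big[\tau(M_n)^\sigma\big]\,\|f\|_\infty .\tag{5}$$
The unit ball of $\mathcal B$ is relatively compact in the supremum norm. In this situation Hennion's theorem [19] states that an inequality of the form (5), valid for all $n$, bounds the essential spectral radius by $\theta/\kappa<1$.

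We next show that $Q_k$ is almost a polynomial in $k$. Let $\nabla$ be the backward difference, $\nabla Q_k=Q_k-Q_{k-1}$, and put $R=p^2$.

**Lemma 11.** *After increasing $\vartheta<1$ if necessary, we have for all $s\in D_2$ and $k\ge R$*
$$\|\nabla^RQ_kf\|_\infty\le C|s|\vartheta^k\|f\|_s .$$

*Proof.* Fix a unit vector $x$ and one of the finitely many sequences $B_1,\dots,B_l$ in (4). Let $\mu_j\le\kappa$ be the probability of $\mathcal C_j$. Define
$$g(k_0,\dots,k_l)=\prod_{j=0}^l(\mu_j/\kappa)^{k_j}\cdot\mathbb Ef(X_lB_l\cdots B_1X_0x).$$
Here the $X_j$ are independent, and $X_j$ has $k_j$ i.i.d. letters conditioned to lie in $\mathcal C_j$. Put $g=0$ if an argument is negative, or if $k_j>0$ for an empty $\mathcal C_j$. The chosen sequence contributes to $Q_kf(x)$ a constant multiple of $G(k-l)$, where
$$G(t)=\sum_{k_0+\dots+k_l=t}g(k_0,\dots,k_l).$$

The backward difference of $g$ in its $j$-th argument satisfies $|\nabla_jg|\le C|s|\vartheta_1^{k_j}\|f\|_s$, with a fixed $\vartheta_1<1$. If $\mu_j<\kappa$, this follows from the prefactor. If $\mu_j=\kappa$, couple the runs of lengths $k_j-1$ and $k_j$ by inserting one letter in the middle, and apply Lemma 7. The other factors have norm at most $1$. For $k_j=0$ the estimate is trivial.

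A difference of $G$ may be moved onto any one argument of $g$. Hence
$$\nabla^{l+1}G(t)=\sum_{k_0+\dots+k_l=t}\nabla_0\cdots\nabla_l\,g .$$
This sum has at most $(t+1)^l$ non-zero terms. In each of them some $k_j$ is at least $t/(l+1)$, so the term is at most $C|s|\vartheta_1^{t/(l+1)}\|f\|_s$ in modulus. The remaining $R-l-1$ differences only change the constant. ∎

*Proof of Proposition 10.* For $s\in D_a$ put
$$m=\big\lceil 2\log|s|/\log(1/\vartheta)\big\rceil,\qquad\text{so that}\quad |s|\vartheta^m\le\vartheta^{m/2}.$$
We take $a$ large, and $o(m)$ refers to $a\to\infty$, uniformly in $s\in D_a$. The constant $c>0$ depends only on the protocol and may decrease from line to line. By Lemma 8(i) and (5),
$$\kappa^{-n}\,\mathbb E\,\tau(M_n)^\sigma\le e^{o(m)},\qquad\|L_s^n\|_s\le e^{o(m)}\qquad(n\le 4m).\tag{6}$$

*Step 1: words with a scrambling middle are negligible.* Let $n=2m+k$ with $m\le k\le m+R$. The *middle* of a word of length $n$ is what remains after deleting its first and last $m$ letters. We claim that
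$$\kappa^{-n}\,\mathbb E\big[\tau(M_n)^\sigma;\ \text{the middle is scrambling}\big]\le e^{-cm}.\tag{7}$$
Under (U), we claim the same bound for the event that the middle has a letter outside the critical set.

Let $\alpha$ be the smallest positive entry of an update. Put $b=\lfloor\varepsilon m\rfloor$, with a fixed $\varepsilon\in(0,1/2]$ so small that $\alpha^{2b}\ge|s|^{-1/4}$. Cut the word into blocks of length $b$ and a shorter remainder. There are three cases.

- Two consecutive blocks together form a scrambling word. Then (1) gives $\tau(M_n)^\sigma\le(1-\alpha^{2b})^\sigma\le\exp(-|s|^{1/4})$. This is negligible, since $\kappa^{-n}$ is bounded by a power of $|s|$.
- Some block contains no marker. Apply Lemma 8(ii) to this block, and (6) to the parts before and after it. By independence and submultiplicativity, such words contribute at most $e^{o(m)}(\theta/\kappa)^b\le e^{-cm}$ to (7).
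- Otherwise, choose one marker in each block. Lemma 6 applies to the stretch from the first chosen marker to the last, and this stretch contains the middle. Such words do not belong to the events in question.

This proves both claims.

*Step 2: a circle free of spectrum.* By (7),
$$\|L_s^{2m+k}f-L_s^mQ_kL_s^mf\|_\infty\le e^{-cm}\|f\|_\infty\qquad(m\le k\le m+R).$$
Take the $R$-th difference in $k$. Lemma 11, (6) and the choice of $m$ give
$$\|L_s^{3m}(L_s-I)^Rf\|_\infty\le e^{-cm}\|f\|_s .$$
By (6), the strong norm of the same function is at most $e^{o(m)}\|f\|_s$. Applying (5) to it with $n=m$, we obtain
$$\|L_s^{4m}(L_s-I)^R\|_s\le e^{-cm}.$$
Every spectral value $z$ of $L_s$ thus satisfies $|z|^{4m}|z-1|^R\le e^{-cm}$.

Fix $\xi\in(0,1)$ with $(1-\xi)^4>e^{-c}$ and $1-\xi>\theta/\kappa$. Any smaller $\xi$ is also allowed. For large $a$, the circle $|z-1|=\xi$ then avoids the spectrum of $L_s$ for all $s\in D_a$.

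The spectral projection belonging to the inside of this circle is holomorphic in $s$. Its rank is finite by the bound on the essential spectral radius, and constant because $D_a$ is connected. Let $\chi_s$ be the characteristic polynomial of $\kappa L_s$ on the range of this projection. Its coefficients are holomorphic. They are bounded because its roots lie in a fixed disc.

*Step 3: identifying a root.* Let $s>a$ be real, and put $z_s=e^{\Lambda(s)}/\kappa\ge1$. By (5), the spectral radius of $L_s$ is at most $z_s$. By (1), the power series
$$\sum_{n\ge0}t^n\sum_{i<j}(L_s^n1)([e_i-e_j])$$
has radius of convergence $1/z_s$. Its coefficients are non-negative, so Pringsheim's theorem makes $1/z_s$ a singular point. Hence $z_s$ belongs to the spectrum of $L_s$.

By Lemma 8(i), $z_s\to1$ as $s\to\infty$. For large $a$ it lies inside the circle, and so $\chi_s(e^{\Lambda(s)})=0$.

*Step 4: degree one under (U).* Use the second claim of Step 1 with $k=m$, and apply Lemma 7 to the two halves of the middle. Put $h=L_s^mf$, and let $M'$ be the product of the first $m$ letters. Since $M'$, $y$ and $u$ are independent, we get, uniformly in unit vectors $x$,
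$$L_s^{3m}f(x)=\kappa^{-m}\,\mathbb E|y(M'x)|^s\cdot\mathbb Eh(u)+O(e^{-cm}\|f\|_s).$$
The main term vanishes on the kernel of the linear functional $f\mapsto\mathbb Eh(u)$. On this kernel, (5) and (6) give $\|L_s^{4m}f\|_s\le e^{-cm}\|f\|_s$, as in Step 2.

Suppose that $\chi_s$ has degree at least two. Then $L_s$ has a two-dimensional invariant subspace on which both eigenvalues have modulus at least $1-\xi$. This subspace contains a unit vector $f$ of the above kernel. On a two-dimensional normed space, $|\det T|\le C\|T\|\,\|Tf\|$ for every operator $T$ and unit vector $f$, with an absolute constant. Taking $T=L_s^{4m}$ yields
$$(1-\xi)^{8m}\le e^{o(m)}e^{-cm}.$$
The constant $c$ does not depend on $\xi$, so this is false when $\xi$ is small and $a$ is large.

Thus $\chi_s$ has degree one. Its root is holomorphic and stays in the disc $|z-\kappa|<\xi\kappa$. The logarithm of this root is the required extension of $\Lambda$. ∎

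## VII. Combining the tensor exponents

The domain $D_a$ is large enough for a uniqueness theorem of Carlson's type.

**Lemma 12.** *If a bounded holomorphic function on $D_a$ vanishes at $2k$ for a set of integers $k$ with $\sum1/k=\infty$, then it is identically zero.*

*Proof.* The map $\phi(w)=w+2\sqrt w+a+1$ takes the right half-plane into $D_a$, because
$$\operatorname{Re}\phi(w)>a+1+|w|^{1/2},\qquad|\operatorname{Im}\phi(w)|\le(1+|w|^{1/2})^2 .$$
Each large $2k$ has a positive preimage $w_k\sim2k$. The zeros of a non-zero bounded holomorphic function on the half-plane satisfy the Blaschke condition $\sum \operatorname{Re}w/(1+|w|^2)<\infty$. The points $w_k$ violate it. Hence the function vanishes on the image of $\phi$, and so on $D_a$. ∎

*Proof of Theorem 2.* (a) Choose $a$ large enough for both protocols, and let $\mathcal H$ be the ring of bounded holomorphic functions on $D_a$. By restriction, $\mathcal H$ is a subring of the ring of complex-valued real-analytic functions on $(a,\infty)$, which has no zero divisors.

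By Propositions 9 and 10, the two functions $e^{\Lambda}$ and $e^{\tilde\Lambda}$ lie in the larger ring and are integral over $\mathcal H$. So is their difference $v$. Take an equation of smallest degree,
$$v^d+h_{d-1}v^{d-1}+\dots+h_0=0,\qquad h_j\in\mathcal H .$$
By Theorem 1, $v$ vanishes at $2k$ for all large $k\in\mathcal K$. So does $h_0$, and Lemma 12 gives $h_0=0$. If $v$ were not identically zero, we could divide by it and lower the degree.

Hence $\Lambda=\tilde\Lambda$ on $(a,\infty)$. Proposition 9 extends this equality to $[0,\infty)$, and differentiation at $0$ gives $\lambda_2=\tilde\lambda_2$.

(b) For $N\ge2$ consider the connected domain
$$\Omega_N=D_N\cup\{s:\operatorname{dist}(s,[0,\infty))<1/N\},$$
and the space of bounded holomorphic functions on it, with the supremum norm. There is an integer $K_N$ such that $|h'(0)|\le\|h\|/N$ whenever $h$ vanishes at $2,4,\dots,2K_N$. Otherwise Montel's theorem would give a bounded function with $|h'(0)|\ge1/N$ vanishing at all positive even integers, contrary to Lemma 12.

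By the Hahn–Banach theorem, $h\mapsto h'(0)$ extends from this subspace to a functional of norm at most $1/N$. The difference between the original functional and this extension is a linear combination of the evaluations at $2,\dots,2K_N$. We obtain coefficients, chosen without reference to any protocol, such that all bounded holomorphic $h$ satisfy
$$\Big|h'(0)-\sum_{k\le K_N}c_{N,k}h(2k)\Big|\le\frac1N\sup_{\Omega_N}|h| .\tag{8}$$

Now let a protocol satisfy (U). By Proposition 10, $\Lambda$ has a bounded holomorphic extension to some $D_a$. By Proposition 9, it also extends to a complex neighborhood of $[0,a+2]$. For all large $N$ these extensions fit together on $\Omega_N$, with a bound independent of $N$. Apply (8) to $h=\Lambda$ and take real parts of the coefficients. ∎

The next consequence uses a dimension count similar to that of Sontag [20].

**Corollary 13.** *For each $p$ there is a set of at most $4p^2$ integers $k$ such that the corresponding $\eta_{2k}$ determine $\lambda_2$ among all gossip protocols on undirected graphs with at most $p$ nodes.*

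*Proof.* These protocols are parametrized by finitely many open convex polytopes of dimension less than $2p^2$. On each of them, $e^{\eta_{2k}}$ is a semialgebraic function of the parameters.

It is also real-analytic. Indeed, for $s=2k$ the operator of Proposition 9 preserves the finite-dimensional space of homogeneous polynomials of degree $2k$ on $H$. This space contains a function that is positive on the sphere. The simple dominant eigenvalue $e^{\eta_{2k}}$ therefore occurs on it.

By a *cell* we mean a connected semialgebraic analytic manifold of pairs of protocols. Every semialgebraic set of pairs is a finite union of cells [21]. Call a cell *undecided* if it contains a pair with different functions $\Lambda$. We start with the undecided products of two polytopes, whose dimensions are less than $4p^2$.

Given finitely many undecided cells, choose such a pair in each. By Theorem 2(a), the indices $k$ at which a chosen pair has equal $\eta_{2k}$ have a convergent sum of reciprocals. So a single $k$ distinguishes all the chosen pairs. By analyticity, the equation $\eta_{2k}=\tilde\eta_{2k}$ cuts each cell in a set of smaller dimension.

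Decompose these sets into cells, keep the undecided ones, and repeat. After at most $4p^2$ rounds none is left. ∎

## VIII. Examples

In the *reference gossip* of [1], a uniformly chosen node of a connected undirected graph sends half of its value and weight to a uniformly chosen neighbor. It satisfies (B), so Theorem 2(a) applies on every such graph with $p\ge3$. We now show that either term of Theorem 1 can be the relevant one.

**Proposition 14.** *Consider the reference gossip with $p\ge3$. On every connected regular graph, the exact mean square rate is $\eta_2$. On the star it is $\log\big(1-\frac1{p(p-1)}\big)$, although $\eta_2\le\log\big(1-\frac1{2p}\big)$.*

*Proof.* Let $\pi$ and $\gamma$ be the stationary distribution and the spectral gap of simple random walk. The matrix $\mathbb EA_1$ has the eigenvalue $1-\gamma/(2p)$ on $H$. Jensen's inequality gives $e^{\eta_2}\ge1-\gamma/p$.

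The map $z\mapsto A_1^\top z$ preserves the $\pi$-mean of $z$ in expectation. It lowers the expected second moment under $\pi$ by $\frac14\sum_{i,j}\pi_ir_{ij}(z^i-z^j)^2$. Therefore
$$\mathbb E\operatorname{Var}_\pi(A_1^\top z)\le\Big(1-\frac\gamma{2p}\Big)\operatorname{Var}_\pi(z),$$
and $e^{\eta_2}\le1-\gamma/(2p)$. A similar bound for synchronous gossip appears in [11]. On the star, $\gamma=1$ and $1-\beta=1/(p(p-1))$, which proves that case.

On a $d$-regular graph, $p(1-\beta)=\min_S|\partial S|/d$, where $\partial S$ is the set of edges leaving $S$. If $S$ and its complement both have at least two nodes, testing with the indicator of $S$ gives $\gamma\le|\partial S|/d$. Otherwise $|\partial S|/d=1$. If the graph is not complete, testing with $e_i-e_j$ for non-adjacent $i,j$ gives $\gamma\le1$. Thus $e^{\eta_2}\ge1-\gamma/p\ge\beta$.

On the complete graph the variance computation is exact once the fluctuation of the mean is included. It gives
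$$e^{\eta_2}=1-\frac{p+1}{2p(p-1)}\ge1-\frac1p=\beta .\qquad ∎$$

On a regular graph, restricting to the event that node $i$ receives nothing shows that $\mathbb E(w_n^i)^{-2}\ge(1+2/p)^n$. This exponential growth has no effect on the mean square rate. On the star, by contrast, $\eta_2$ overstates the speed of mean square convergence by a factor of order $p$.

Finally, Theorem 2 does not extend to all algorithms allowed in [1]. Take $p=3$, a Euclidean orthonormal basis $u,v$ of $H$, and
$$A_n=J+a_nuu^\top+b\,vv^\top .$$
Let the $a_n$ be i.i.d. uniform on $\{1/4,1/64\}$, and fix $b\in[1/16,1/8]$. These matrices are positive, invertible and doubly stochastic. Since $\mathbb Ea_1^{2k}\ge b^{2k}$, every $\eta_{2k}$ equals $\log\mathbb Ea_1^{2k}$ and does not depend on $b$. However, $\lambda_2=\max\{\mathbb E\log a_1,\log b\}=\log b$.

## IX. Conclusion

The tensor quantities of [1] contain exact information on ratio consensus. Each $\eta_{2k}$, together with one connectivity exponent, gives the exact rate of a moment of the error. For gossip protocols, the mean square rate thus requires one eigenvalue computation and one minimum cut. Under Assumption 5 the numbers $\eta_{2k}$ jointly determine the exact a.s. rate, even though none of the individual bounds $\eta_{2k}/(2k)$ improves on $\eta_2/2$.

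The coefficients in Theorem 2(b) and the indices in Corollary 13 come from existence arguments, and we make no claim about the numerical stability of the reconstruction. We have not settled Theorem 2(a) for directed graphs with several critical sets, nor for protocols sending several messages at each step. Theorem 1 covers both of these cases.

## X. Appendix

*Proof of Lemma 7.* Let $S,T$ be the closed classes of $\mathcal C$. Let $H_0$ consist of the vectors supported on $S\cup T$ whose sums over $S$ and over $T$ both vanish. Words over $\mathcal C$ preserve $H_0$ and do not increase norms. They also do not increase the norm of the part of a vector outside $S\cup T$.

The marker contracts this outside part by a factor $\zeta<1$, since every node reaches $S\cup T$. It is positive on $S\times S$ and on $T\times T$, so we may assume that it also contracts $H_0$ by the factor $\zeta$. Let $N',N''$ be the largest numbers of disjoint copies of the marker in $X',X''$.

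Fix $i\in S$ and $j\in T$, and put
$$v=\tfrac12(e_i-e_j),\qquad u=X''v,\qquad y(x)=2\sum_{t\in S}(X'x)^t .$$
Both $u$ and $y$ have norm at most $1$. Take $x\in H$ with $\|x\|\le1$. Let $x'$ be the part of $X'x$ outside $S\cup T$, minus the sum of that part times $e_j$. Then $\|x'\|\le2\zeta^{N'}$, and $X'x-x'-y(x)v$ is a vector of $H_0$ of norm at most $4$. Also $Vv-v\in H_0$, with norm at most $2$. Therefore
$$\|X''VX'x-y(x)u\|\le2\zeta^{N'}+6\zeta^{N''}.$$

Cut each word into slots of the length of the marker. This shows that $N'$ and $N''$ dominate binomial variables with a fixed positive success probability and a number of trials proportional to $k$. The expectation of the last bound is thus exponentially small in $k$. ∎

*Proof of Lemma 8.* Words over a critical set are non-scrambling, which gives the lower bound in (i).

For the upper bounds, let $\psi$ be one of three functions on words: the constant $1$, the norm of $\wedge^2$, or the indicator of containing no marker. Each is bounded and submultiplicative. For a stalling set $\mathcal C$ consider
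$$\mathbb E\big[\psi(M_k);\ \text{all letters lie in }\mathcal C\big].$$
For $\psi=1$ this is at most $\kappa^k$. In the other two cases it is at most $C\theta_1^k$ with some $\theta_1<\kappa$. This is immediate if $\mathcal C$ is not critical. If $\mathcal C$ is critical, a word conditioned on $\mathcal C$ avoids the marker with exponentially small probability. By Lemma 7, its expected distance from a map of rank at most one on $H$ is exponentially small, and hence so is the expected norm of its second exterior power.

There are only polynomially many choices for the letters $B_j$ and the run lengths in (4). Consequently $\mathbb E[\psi(M_n);\tau(M_n)=1]$ has exponential rate at most $\log\kappa$ for $\psi=1$, and at most $\log\theta_1$ in the other two cases.

Take $\theta'>\kappa$ in the first case, and $\theta'\in(\theta_1,\kappa)$ in the others. There is $n_0$ with
$$\mathbb E[\psi(M_{n_0});\tau(M_{n_0})=1]<\theta'^{\,n_0}.$$
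As $\sigma\to\infty$, the expectation $\mathbb E[\psi(M_{n_0})\tau(M_{n_0})^\sigma]$ decreases to the left hand side. It is therefore at most $\theta'^{\,n_0}$ for all large $\sigma$. Independence and submultiplicativity now give $\mathbb E[\psi(M_n)\tau(M_n)^\sigma]\le C\theta'^{\,n}$ for all $n$, with a constant that depends on $\theta'$ but not on $\sigma$. ∎
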